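# On the Worst-Case Training Time of Soft, Hard and Marginal Likelihood Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention model can be trained with the soft attention loss, the hard attention loss, or the latent variable marginal likelihood (LVML). Vashisht and Ramaswamy compared these losses for linear models on orthogonal data with uniform labels and a zero-mean background. LVML was the fastest, and they proposed soft followed by hard attention as a cheap substitute for it. We show that a vanishing perturbation of their setting reverses this ranking. We keep the linear models, the orthogonal data and population gradient flow from zero. We allow non-uniform labels on $C$ classes and a constant background of norm at most $C^{-2}$, with all size parameters polynomially bounded in $C$. The worst-case time until all classes but one are predicted confidently is then $\exp(\Theta(C))$ for LVML, $\exp((\frac12+o(1))\log^2C)$ for hard attention, and polynomial for soft attention. With a large polynomial number of segments, both lower bounds hold for labels within total variation distance $O(1/C)$ of uniform. The hybrid takes polynomial time on every task in this family, even if those classes must also have attention $1-C^{-3}$ on the foreground. Under that requirement, there are tasks on which each of the three losses alone takes superpolynomial time.

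## 1 Introduction

An attention model learns where to look and how to classify what it finds there. When the relevant location is treated as a latent variable, the natural objective is the marginal likelihood. Soft and hard attention are usually regarded as approximations to it that are adopted to save computation.

Vashisht and Ramaswamy [1] supported this view with an analysis of learning dynamics. In their linear orthogonal setting, each loss yields two scalar differential equations, and simulations of these equations favour LVML. They also introduced a hybrid that trains with soft attention and then with hard attention, in the hope of approaching LVML at lower cost. We ask how far these conclusions extend.

**Contributions:** We perturb two symmetries used in [1], the uniform labels and the zero-mean background. Either perturbation alone leaves hard attention and LVML polynomial. Together they produce the times in Table 1.

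| Training loss | Time to predict, $T^{\rm acc}$ | Time to predict and focus, $T^{\rm foc}$ |
|---|---|---|
| LVML | $\exp(\Theta(C))$ | $\exp(\Theta(C))$ |
| Interpolation $L_p$, fixed $0<p<1$ | $\exp(\Theta(C^p))$ | $\exp(\Theta(C^p))$ |
| Hard | $\exp((\frac12+o(1))\log^2C)$ | $\exp((\frac12+o(1))\log^2C)$ |
| Soft | polynomial | $\ge\exp(C^{1/4})$ if $\varepsilon\le C^{-3}$ |
| Soft, then hard | polynomial | polynomial |

*Table 1: Worst-case gradient flow times over tasks satisfying Assumptions 1–3, at a tolerance $\varepsilon\le1/5$ that is at least inverse polynomial. Both times exempt one class (Section 2.3).*

The worst case gets worse as Jensen's bound is tightened towards the likelihood. The hybrid can be exponentially faster than the objective it was designed to imitate. The lower bounds start from zero initialisation, so training itself creates the obstruction.

**Related Work:** Selective dependence classification was introduced in [3], and empirical advantages of latent variable attention were reported in [4]. A recent sequel [2] to [1] treats self-attention, again with symmetric classes and a zero-mean background. It finds polylogarithmic growth of the attention logits, which is the symmetric counterpart of the slow sharpening in our Theorem 4. Other analyses of soft attention under gradient flow include [11, 12].

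The closest work on our mechanism is by Yu et al. [5], who named it *interlocking*: a predictor fitted to the wrong input discourages the selector from leaving that input. They prove a concavity property of the hard selection objective and use a soft attention predictor as a remedy. Zeyer et al. [6] show that marginal likelihood training with CTC can reach a poor alignment from a uniform initialisation. These results describe landscapes and limit points. Ours give matching bounds on the duration of interlocking and separate the losses on the same data.

Slow escape from a saturated softmax is known for policy gradients [7], including an exponential lower bound for a specially built Markov decision process [8]. Tighter variational bounds can hurt training by lowering the signal-to-noise ratio of gradient estimates [9], whereas our gradients are exact. Our interpolating losses are Rényi bounds [10] with the attention distribution as the proposal. We know of no earlier superpolynomial lower bound for LVML attention on tasks that soft attention learns in polynomial time.

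## 2 Task, Losses and Training Times

### 2.1 Selective Dependence Classification

An instance consists of $m$ segments $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$. Its label $y\in[C]$ has distribution $\pi$. One segment, at a hidden position, is the foreground and determines the label. The others are background.

A focus model $f:\mathbb R^d\to\mathbb R$ produces attention weights $a=\sigma(f(\mathbf x_1),\dots,f(\mathbf x_m))$, where $\sigma$ is the softmax. A classification model $\mathbf g:\mathbb R^d\to\mathbb R^C$ produces logits.

### 2.2 A Family of Attention Losses

We consider the losses
$$
\begin{aligned}
L^{\rm SA}&=-\log\sigma_y\Big(\mathbf g\Big(\sum_ja_j\mathbf x_j\Big)\Big),\\
L_0&=-\sum_ja_j\log\sigma_y(\mathbf g(\mathbf x_j)),\\
L_p&=-\frac1p\log\sum_ja_j\,\sigma_y(\mathbf g(\mathbf x_j))^p\qquad(0<p\le1).
\end{aligned}
$$
Here $L^{\rm SA}$ is soft attention, $L_0=\lim_{p\to0}L_p$ is hard attention, and $L_1$ is LVML. As $p$ grows, $L_p$ becomes a tighter upper bound on $L_1$. We use the same symbols for the population losses.

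The *score* of an instance is the probability given to its label at inference. Following [1], it is

- $\sigma_y(\mathbf g(\sum_ja_j\mathbf x_j))$ for soft attention;
- $\sigma_y(\mathbf g(\mathbf x_{j^*}))$ for hard attention, where $j^*$ maximises $f(\mathbf x_j)$;
- $\sum_ja_j\sigma_y(\mathbf g(\mathbf x_j))$ for LVML. We use this rule for every $p>0$.

### 2.3 Measuring Training Time

A class is *accurate* at tolerance $\varepsilon$ if its instances have score at least $1-\varepsilon$. It is *focused* if their foreground also receives attention at least $1-\varepsilon$. At $\varepsilon=1/5$, these are the two requirements in the strongly accurate interpretable fraction (SAIF) of [1].

Let $T^{\rm acc}$ be the first time at which all classes but at most one are accurate. Define $T^{\rm foc}$ in the same way for focused classes, so that $T^{\rm acc}\le T^{\rm foc}$. One class is exempt because a model can recognise it by elimination, without looking at its foreground.

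## 3 Learning Dynamics in a Perturbed Linear Orthogonal Setting

### 3.1 The Setting

As in [1], we take $f(\mathbf x)=\langle\mathbf u,\mathbf x\rangle$ and $\mathbf g(\mathbf x)=W\mathbf x$. The parameters $(\mathbf u,W)$ start at zero and follow population gradient flow.

**Assumption 1.** The foreground of class $k$ is $\mathbf s_k$, and $\mathbf s_1,\dots,\mathbf s_C$ are orthonormal.

**Assumption 2.** Every background segment equals a vector $\mathbf b$ orthogonal to all the $\mathbf s_k$. We write $\eta=\|\mathbf b\|$.

**Assumption 3.** For a fixed constant $K\ge14$,
$$2\le m\le C^K,\qquad \min_k\pi_k\ge C^{-K},\qquad C^{-K}\le\eta\le C^{-2}.$$

A task is *admissible* if it satisfies all three assumptions. The case of $\eta=0$ and uniform $\pi$ belongs to the setting of [1].

Throughout, $C$ is sufficiently large in terms of $K$, and $\varepsilon\in[C^{-K},1/5]$. The symbol $\mathrm{poly}$ denotes a power of $C$ whose exponent depends only on $K$ and may change between occurrences.

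### 3.2 A Negative Focus Improvement Incentive

Let $\alpha_k$ be the attention on the foreground of class $k$. Let $\beta_k=\sigma_k(W\mathbf s_k)$ and $q=\sigma(W\mathbf b)$. Thus $\beta_k$ and $q_k$ are the probabilities that the classifier gives to label $k$ on the foreground and on the background. Under $L_p$, the foreground trains the classifier with weight
$$\gamma_k=\frac{\alpha_k\beta_k^p}{\alpha_k\beta_k^p+(1-\alpha_k)q_k^p}.$$
Define
$$\phi_p(x)=\int_0^xe^{ps}\,ds,\qquad B_p(x)=\int_0^x\phi_p(s)\,ds=\begin{cases}x^2/2,&p=0,\\(e^{px}-1-px)/p^2,&p>0.\end{cases}$$
The focus improvement incentive of [1] is minus the derivative of the loss with respect to the foreground attention. For class $k$ it equals
$$G_k=-\frac{\gamma_k}{\alpha_k}\,\phi_p\Big(\log\frac{q_k}{\beta_k}\Big).$$

In [1], $q_k=1/C\le\beta_k$ at all times, so the incentive is never negative. This remains true if $\eta=0$ and $\pi$ is arbitrary, or if the task is admissible and $\pi$ is uniform. In both cases $T^{\rm foc}=O((m+\log C+1/\varepsilon)/\min_k\pi_k)$ for every $p$, by Lemmas 1 and 2.

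Informally, the two perturbations combine as follows. The classifier first learns the label frequencies from the background. A frequent class then has $x=\log(q_k/\beta_k)>0$, and its incentive is negative. For each unit by which the foreground closes this gap, its focus logit falls by about $\phi_p(x)$. Closing the whole gap costs $B_p(x)$ in the logit, which slows training by a factor $e^{B_p(x)}$. For $x\approx\log C$, the exponent is about $\frac12\log^2C$ for hard attention and of order $C$ for LVML.

### 3.3 An Example with Three Segments

The effect is easiest to see with a unit-norm background and an output layer in which most classes are unused.

**Proposition 1.** *Under Assumptions 1 and 2, let $m\ge3$, $\eta=1$ and $\pi=(\frac12,\frac12,0,\dots,0)$. Under LVML, the scores of classes 1 and 2 stay at most $1/2$ until time $\exp(\Omega(C))$.*

## 4 Training Times of the Three Paradigms

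### 4.1 Lower Bounds for Hard Attention and LVML

With many segments, the same effect occurs for a very small background and general label distributions.

**Theorem 1.** *Consider an admissible task with $m\eta^2\ge C^{10}$. Let $p\in[0,1]$, $R\ge6$ and $H=\{k:\pi_k\ge R/C\}$. Under $L_p$, at every time*
$$t\le\exp\big(B_p(\log(R/2))\big),$$
*every $k\in H$ has $\alpha_k\le5/m$, and at most one class in $H$ has score above $1/2$.*

The hypothesis holds, for example, with $\eta=C^{-2}$ and $m=C^{14}$. Consider Zipf labels $\pi_k\propto1/k$ and fix $\theta\in(0,1)$. The classes $k\le C^\theta$ make up a fraction $\theta+o(1)$ of the data. Their foregrounds receive attention at most $5/m$ until time
$$\exp\big(C^{1-\theta-o(1)}\big)\ \text{ for LVML},\qquad \exp\Big(\big(\tfrac12(1-\theta)^2-o(1)\big)\log^2C\Big)\ \text{ for hard attention}.$$

Very little imbalance is needed to delay two classes.

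**Theorem 2.** *There is an absolute constant $R$ with the following property. Consider an admissible task with $m\eta^2\ge C^{10}$, in which $\pi_1=\pi_2=R/C$ and the other classes are equally likely. For every $p\in[0,1]$, training with $L_p$ has*
$$T^{\rm acc}\ge\exp\Big(B_p\Big(\log\frac{C}{3R}\Big)\Big).$$

These labels are within total variation distance $2R/C$ of uniform. The imbalance only has to make classes 1 and 2 the last to be learned. Once the other classes have left the background, the background predicts each of these two with constant probability.

### 4.2 A Matching Upper Bound

**Theorem 3.** *For every admissible task and every $p\in[0,1]$, training with $L_p$ has*
$$T^{\rm foc}\le\mathrm{poly}\cdot\exp\big(B_p(\log C)\big).$$

Theorems 2 and 3 give the first three rows of Table 1.

### 4.3 Soft Attention

**Theorem 4.** *For every admissible task, soft attention makes every class accurate within time $\mathrm{poly}$. If $\varepsilon\le C^{-3}$, however, it has $T^{\rm foc}\ge\exp(C^{1/4})$.*

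Soft attention escapes because of a balance law. Its total odds against the foreground are controlled by the squared norm of the background logits, and those logits stay polynomially bounded on this time scale. Hence every foreground keeps an inverse polynomial share of the attention. All proofs are in the appendix.

## 5 The Hybrid Paradigm

**Theorem 5.** *There is a constant $K_1$, depending only on $K$, such that the following holds for every admissible task. If soft attention is used until time $C^{K_1}$ and hard attention afterwards, then $T^{\rm foc}\le\mathrm{poly}$.*

The switching time does not depend on $\pi$. The soft phase trains the classifier on all foregrounds but at most one before any of them can be starved. The hard phase then has no gap to close for those classes.

Take $\varepsilon=C^{-3}$ and a task from Theorem 2. The hybrid focuses in polynomial time, while soft attention, hard attention and LVML each need superpolynomial time. Theorem 3 shows that its savings over hard attention and LVML on this task are, on the logarithmic scale, of the largest possible order.

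## 6 Conclusion

The advantage of LVML observed in [1] cannot be extended to a guarantee that tolerates vanishing perturbations of both the labels and the background mean. The case for the hybrid, on the other hand, can be strengthened to a superpolynomial separation from all three losses.

The results are asymptotic, and the required polynomial number of segments has not been optimised. They concern predicted probabilities under gradient flow, with a common learning rate for $f$ and $\mathbf g$. Random backgrounds, nonlinear models and adaptive optimisers are not covered.

## A Appendix

We write $\phi=\phi_p$ and $B=B_p$. All constants are uniform in $p\in[0,1]$. We have $x\le\phi(x)\le e^x-1$ for all real $x$. Hence $x^2/2\le B(x)\le e^x-1-x$ for $x\ge0$.

### A.1 Gradients of the Losses

Put $u_k=\langle\mathbf u,\mathbf s_k\rangle$, $u_0=\langle\mathbf u,\mathbf b\rangle$, $w^k=W\mathbf s_k$ and $v=W\mathbf b$. Also put
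$$\omega_k=(m-1)e^{-u_k},\qquad o_k=\frac{1-\alpha_k}{\alpha_k}=e^{u_0}\omega_k,\qquad y_k=\log\frac1{\beta_k}.$$
Each loss is smooth and nonnegative, so its flow exists for all time. By orthogonality, $u_k$ and $w^k$ follow the negative gradient at unit rate, while $u_0$ and $v$ follow it at rate $\eta^2$. The losses depend on $\mathbf u$ only through the differences $u_k-u_0$, so
$$u_0=-\eta^2\sum_{k=1}^Cu_k.\tag{1}$$

Let $\rho_k=\pi_k(1-\gamma_k)$ and $S=\sum_k\rho_k\le1$. Differentiating $L_p$ gives
$$
\begin{aligned}
\dot u_k&=\pi_k\alpha_k(1-\alpha_k)G_k=-\pi_k\gamma_k(1-\alpha_k)\,\phi(\log(q_k/\beta_k)),\\
\dot w^k&=\pi_k\gamma_k\,(\mathbf e_k-\sigma(w^k)),\qquad \dot v=\eta^2(\rho-Sq).
\end{aligned}\tag{2}
$$
For soft attention, let $z^k=\alpha_kw^k+(1-\alpha_k)v$ and $r^k=\mathbf e_k-\sigma(z^k)$. Then
$$
\begin{aligned}
\dot u_k&=\pi_k\alpha_k(1-\alpha_k)\langle r^k,w^k-v\rangle,\\
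\dot w^k&=\pi_k\alpha_kr^k,\qquad\dot v=\eta^2\sum_k\pi_k(1-\alpha_k)r^k.
\end{aligned}\tag{3}
$$
Under either flow, and after a switch between them, (1) holds, the coordinates of $v$ and of each $w^k$ sum to zero, and $w^k_j\le0$ for $j\ne k$. In particular, $\beta_k$ is the largest coordinate of $\sigma(w^k)$, so $\beta_k\ge1/C$.

### A.2 Basic Estimates for $L_p$

By (2), $-\dot y_k=\pi_k\gamma_k\|\mathbf e_k-\sigma(w^k)\|^2$. Since $\|\sigma(w^k)\|^2\le\beta_k$, this gives
$$\pi_k\gamma_k(1-\beta_k)^2\le-\dot y_k\le\pi_k\gamma_k.\tag{4}$$
We have $\gamma_k\ge\alpha_k$ when $q_k\le\beta_k$, and $\gamma_k\le\alpha_k$ when $q_k\ge\beta_k$. With the bounds on $\phi$ and the definition of $\gamma_k$, this yields
$$G_k\ge1-\frac{q_k}{\beta_k},\qquad\alpha_kG_k\le\gamma_k\log\frac1{q_k},\qquad\alpha_k\beta_k\le\gamma_k\le\frac{(\beta_k/q_k)^p}{o_k}.\tag{5}$$
The loss decreases at the rate of the squared gradient norm. Keeping only the $v$ component gives
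$$\eta^2\int_{t_0}^\infty\|\rho-Sq\|^2dt\le L_p(t_0).\tag{6}$$
At zero initialisation, $L_p=\log C$.

Define $F_k=\omega_k+2\log\omega_k-1/\omega_k$. It is increasing in $\omega_k$, and $F_k\le2\omega_k$. Suppose $|u_0|\le1/2$, so that $o_k/\omega_k\in[1/2,2]$. Since $\alpha_k(1-\alpha_k)=(o_k+2+1/o_k)^{-1}$, we get
$$\dot F_k=-\chi_k\pi_kG_k\ \text{ with }\chi_k\in[\tfrac12,2],\qquad F_k\le-4/\delta\ \Rightarrow\ \alpha_k\ge1-\delta.\tag{7}$$
The implication holds for $0<\delta\le1$, because $F_k\ge-4/\delta$ at $\omega_k=\delta/2$.

**Lemma 1.** *On an admissible task, start the flow of $L_p$ at zero, or at a state reached by soft attention with $\max_k|u_k|\le C^{5/2}$ and $\|v\|_\infty\le C^2$. For the next $\exp(C^2)$ units of time, $|u_0|\le1/2$ and $\frac{d}{dt}e^{-u_k}\le2C$.*

*Proof:* Measure time from the start. Since $\|\dot v\|_\infty\le1$, we have $\log(1/q_k)\le3C^2+2t$. While $|u_0|\le1/2$, we have $e^{u_k}(1-\alpha_k)\le2m$ and $e^{-u_k}\alpha_k\le2$. By (5),
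$$\frac{d}{dt}e^{u_k}\le2m(3C^2+2t),\qquad\frac d{dt}e^{-u_k}\le2C.$$
For $t\le\exp(C^2)$ this gives $|u_k|\le2C^{5/2}$. Then (1) gives $|u_0|\le2C^{-1/2}$, so $|u_0|$ never reaches $1/2$ in this period. ∎

**Lemma 2.** *There is an absolute constant $c_1$ such that the following holds under Assumptions 1 and 2. Run the flow of $L_p$ from zero, and suppose $|u_0|\le1/2$ and $q_k\le1/C$ on $[0,t]$. If $0<\delta\le1/2$ and $t\ge c_1(m+\log C+1/\delta)/\pi_k$, then $\alpha_k,\beta_k,\gamma_k\ge1-\delta$ at time $t$.*

*Proof:* Since $q_k\le\beta_k$, the logit $u_k$ is nondecreasing and $\gamma_k\ge\alpha_k\ge1/(2m)$. By (4), $\beta_k$ reaches $2/C$ in time $O(m/\pi_k)$. Afterwards $G_k\ge1/2$. By (7), $F_k$ falls from at most $2m$ to $-4/\delta$ in further time $O((m+1/\delta)/\pi_k)$, and it stays below that level.

From then on $\gamma_k\ge\alpha_k\ge1-\delta$, so $-\dot y_k\ge\pi_k(1-e^{-y_k})^2/2$. Thus $y_k\le\delta$ after further time $O((\log C+1/\delta)/\pi_k)$. ∎

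### A.3 Lower Bounds

**Proof of Proposition 1.** Classes 1 and 2 evolve identically, so $q_1\le1/2$. Write $\alpha,\beta,\gamma$ for their common values and put $\nu=u_1-u_0=3u_1$. We have $\dot v=(1-\gamma)(\pi-q)$. Equations (2) and (4) give
$$\dot\nu=-\tfrac32\gamma(1-\alpha)\Big(\frac{q_1}\beta-1\Big),\qquad\frac d{dt}\log q_1=(1-\gamma)\|\pi-q\|^2,\qquad\frac d{dt}\log\beta\le\frac\gamma2.$$

Initially $q_1=\beta$. As long as $q_1\ge\beta$, the variable $\nu$ is nonincreasing and $\gamma\le\alpha\le1/3$. If also $q_1\le1/16$, then $\|\pi-q\|^2\ge3/8$, and so $\frac d{dt}\log(q_1/\beta)\ge1/12$. Hence $q_1$ reaches $1/16$ at a finite time $t_0$, and $\gamma\le e^{-t/12}/2$ until then. Integrating gives $\beta(t_0)\le e^3/C$.

After $t_0$ we have $q_1\ge1/16$. Let $x=\log(1/(16\beta))$ and $x_0=x(t_0)\ge\log(C/(16e^3))$. While $x\ge0$,
$$\dot\nu\le-\gamma\phi_1(x)\le\phi_1(x)\dot x,$$
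so $\nu\le B_1(x)-B_1(x_0)$. While $0\le x\le1$, it follows that $-\dot x\le\gamma\le e^\nu\le e^{1-B_1(x_0)}$. Thus $\beta\le1/16$ until time $e^{B_1(x_0)-1}=\exp(\Omega(C))$. The score is at most $\max(\beta,q_1)\le1/2$ until then. ∎

For the next two lemmas, assume the hypotheses of Theorem 1 with $H\neq\emptyset$. Then $m\ge C^{14}$ and $R\le C$. Let $\tau$ be the first time at which $u_k=1$ for some $k\in H$, or $\exp(C^2)$ if that is earlier. By Lemma 1,
$$\alpha_k\le1/o_k\le5/m\qquad(k\in H,\ t\le\tau).\tag{8}$$
Let $E_k=\{t\le\tau:Sq_k<\pi_k/2\}$. These are the times at which the background underpredicts class $k$. We first show that the foreground learns almost nothing during them, however the classes outside $H$ behave.

**Lemma 3.** *For $k\in H$, we have $q_k\ge C^{-6}$ and $\gamma_k\le C^{-3}$ on $[0,\tau]$. Moreover $\int_{E_k}\gamma_k\,dt\le5C^{-2}\log C$.*

*Proof:* Work on the largest interval $[0,\tau']\subseteq[0,\tau]$ on which $\gamma_j\le C^{-3}$ for all $j\in H$. At times in $E_k$ we have $\rho_k-Sq_k\ge\pi_k/3\ge1/C$. By (6),
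$$|E_k\cap[0,\tau']|\le C^2\log C/\eta^2.\tag{9}$$

Let $h=\sum_{j\in H}\pi_j$. Set $\tilde\pi_j=\pi_j$ for $j\in H$ and $\tilde\pi_j=C^{-2}$ otherwise. Let $\psi=\max_j(v_j-\log\tilde\pi_j)$. Then
$$C^{-2}e^\psi\le\sum_je^{v_j}\le(h+1/C)e^\psi.$$
If the maximum is attained at $j\notin H$, then $\dot v_j\le\eta^2\pi_j\le\eta^2R/C$. If it is attained at $j\in H$, then $q_j\ge\pi_j/(h+1/C)$. Since $S\ge(1-C^{-3})h$, we obtain in this case
$$\frac{\dot v_j}{\eta^2}\le\pi_j\,\frac{C^{-3}h+1/C}{h+1/C}\le C^{-3}+\frac1C\le\frac RC.$$
Hence $\dot\psi\le\eta^2R/C$ almost everywhere.

Put $\Delta=v_k-\psi$. Then $e^{\Delta(0)}\ge C^{-2}$ and $e^\Delta/2\le q_k\le C^2e^\Delta$. Since $\pi_k\ge R/C$, we also have $\dot\Delta\ge-\eta^2(C^{-3}+q_k)$. Whenever $e^\Delta\le C^{-5}$, we have $q_k\le C^{-3}$. Such a time lies in $E_k$ and satisfies $\dot\Delta\ge-2\eta^2C^{-3}$. By (9), the total decrease of $\Delta$ at these times is at most $2\log C/C\le1$. Therefore $q_k\ge C^{-5}/(2e)\ge C^{-6}$.

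Now (5) and (8) give $\gamma_k\le5C^6/m<C^{-3}$ for all $k\in H$, so $\tau'=\tau$. Multiplying this bound by (9) and using $m\eta^2\ge C^{10}$ proves the last claim. ∎

**Lemma 4.** *Let $k\in H$ and $t_0\le\tau$. Suppose $u_k(t_0)\le1/4$ and $S\le S_0$ on $[t_0,\tau]$. Put $\kappa=\pi_k/(2S_0)$, and suppose $\kappa\le1$ and $x_0:=\log(\kappa/\beta_k(t_0))\ge1$. Then*
$$\beta_k(t)\le\kappa\quad\text{and}\quad u_k(t)\le u_k(t_0)+\tfrac14$$
*for all $t\in[t_0,\tau]$ with $t-t_0\le me^{B(x_0)}/(12\pi_k)$.*

*Proof:* Let $x=\log(\kappa/\beta_k)$. By (4), $0\le-\dot x\le\pi_k\gamma_k$. Consider the part of $[t_0,\tau]$ on which $x\ge0$. There $x\le\log C$, so $\phi(x)\le C$ and $B(x)\le C$.

Outside $E_k$ we have $q_k\ge\kappa$. Hence (2) and (8) give
$$\dot u_k-(1-5/m)\,\frac d{dt}B(x)\le0.$$
Inside $E_k$, the left side is at most $\gamma_k(6\log C+C)$, by (5) and Lemma 3. Its integral over $E_k$ is therefore at most $1/8$. Since $5C/m\le1/8$, we obtain
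$$u_k(t)\le u_k(t_0)+\tfrac14-B(x_0)+B(x(t)).\tag{10}$$
This proves both conclusions as long as $x\ge0$.

It remains to bound the time that $x$ needs to pass from $1$ to $0$. During this passage, (10) gives $u_k\le5/4-B(x_0)$, because $B(1)<3/4$. Outside $E_k$ we have $\beta_k\le q_k$, so
$$-\dot x\le\pi_k/o_k\le6\pi_ke^{-B(x_0)}/m.$$
By Lemma 3, the times in $E_k$ account for less than half of the passage. It therefore lasts at least $me^{B(x_0)}/(12\pi_k)$. ∎

**Proof of Theorem 1.** Let $t_R=\exp(B(\log(R/2)))$, which is less than $\exp(C^2)$. Apply Lemma 4 to each $k\in H$ with $t_0=0$ and $S_0=1$. Here $x_0=\log(C\pi_k/2)\ge\log(R/2)\ge1$. Up to time $\min(\tau,t_R)$ we get $u_k\le1/4$ and $\beta_k\le1/2$. Hence $\tau>t_R$, and (8) gives the bound on $\alpha_k$. The score of class $k$ is at most $\max(\beta_k,q_k)$, and at most one $q_k$ exceeds $1/2$. ∎

**Proof of Theorem 2.** For $R\ge6$ we have $H=\{1,2\}$, and $\pi_j\ge1/(2C)$ for $j\ge3$. By symmetry, $q_1=q_2\le1/2$ and $q_3=\dots=q_C$. Set $t_1=4c_1Cm$, and fix $R\ge6$ so large that
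$$\exp\big(\tfrac12\log^2(R/2)\big)\ge48c_1R.$$
Lemma 4 with $t_0=0$ and $S_0=1$ then covers all times up to $t_1$. Thus $\tau>t_1$, and for $k\in H$ we have $u_k(t_1)\le1/4$ and $\beta_k(t_1)\le R/(2C)$.

If $v_1=0$ at a time in $[0,\tau]$, then $q$ is uniform, and Lemma 3 gives $\dot v_1\ge\eta^2(\pi_1/2-1/C)>0$. So $v_1\ge0$ on $[0,\tau]$, which means $q_j\le1/C$ for $j\ge3$. Lemma 2 with $\delta=1/C$ gives $\gamma_j\ge1-1/C$ for these classes on $[t_1,\tau]$. Consequently $S\le3R/C$ on that interval.

Apply Lemma 4 again, with $t_0=t_1$ and $S_0=3R/C$. Now $\kappa=1/6$ and $x_0\ge\log(C/(3R))$. Put $t_2=t_1+\exp(B(\log(C/(3R))))<\exp(C^2)$. Up to time $\min(\tau,t_2)$, both classes have $u_k\le1/2$ and $\beta_k\le1/6$. Hence $\tau>t_2$, and both scores are at most $1/2$ on $[0,t_2]$. ∎

### A.4 Upper Bound for $L_p$

Put $\pi_0=C^{-K}$, $\delta_0=\pi_0/2$ and $y_0=\pi_0^3$. A class with $\alpha_k,\beta_k\ge1-\delta_0$ is focused for every $p$ and every $\varepsilon\ge C^{-K}$.

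**Lemma 5.** *On an admissible task, suppose that at time $t_0$ we have $L_p\le M$ and $\max_k\omega_k\le M$, where $M\ge1$. Suppose also that $y_k\le y_0$ for all classes except possibly one. Then, provided $|u_0|\le1/2$ meanwhile, the flow of $L_p$ focuses all classes but at most one within further time $M\cdot\mathrm{poly}$.*

*Proof:* Let $k^*$ be the exceptional class, or any class if there is none. The property $y_k\le y_0$ persists by (4). For a class with this property, (5) gives $G_k\ge1-q_k-2y_0$. Hence, by (7),
$$\dot F_k\le-\tfrac{\pi_0}2(1-q_k)+4y_0.\tag{11}$$
Let $I=[t_0,t_0+T_*]$, where $T_*$ is $M$ times a sufficiently large power of $C$.

*Case 1: $\gamma_{k^*}\le1/2$ on at least half of $I$.* At these times $\rho_{k^*}\ge\pi_0/2$. By (6), those among them with $q_{k^*}<\pi_0/4$ have measure at most $16M/(\eta\pi_0)^2\le T_*/4$. So on at least a quarter of $I$, every $k\ne k^*$ has $1-q_k\ge\pi_0/4$. Integrating (11) gives
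$$F_k(t_0+T_*)\le2M-T_*\big(\pi_0^2/32-4y_0\big)\le-4/\delta_0.$$
By (7), every $k\ne k^*$ is then focused.

*Case 2: $\gamma_{k^*}>1/2$ on at least half of $I$.* By (4), $y_{k^*}\le y_0$ at the end of $I$. Since $G_k\ge-C$, every $F_k$ is at most $2M+2CT_*$ at that time. From then on, (11) holds for all classes. For $j\ne k$ we have $q_j+q_k\le1$, and so
$$\dot F_j+\dot F_k\le-\pi_0/2+8y_0\le-\pi_0/4.$$
After further time $M\cdot\mathrm{poly}$, every pair satisfies $F_j+F_k\le-8/\delta_0$. At most one class then has $F_k>-4/\delta_0$. ∎

**Proof of Theorem 3.** Let $M_0=e^{B(\log C)}\le e^C$. All times below are at most $M_0\cdot\mathrm{poly}$, so Lemma 1 applies.

Since $q_k\le1$, equation (2) gives $\dot u_k\ge-\pi_k\gamma_k\phi(y_k)$. Together with (4), this yields
$$u_k(t)\ge-\int_{y_k(t)}^{\log C}\frac{\phi(s)}{(1-e^{-s})^2}\,ds.$$
Because $\phi(s)\le e^s-1$, the integrand exceeds $\phi(s)$ by at most $2/(1-e^{-s})\le2+2/s$. Thus $u_k\ge-B(\log C)-O(\log C)$ while $y_k\ge y_0$.

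During this period, (5) gives $\gamma_k\ge\alpha_k/C\ge1/(M_0\cdot\mathrm{poly})$. By (4), $-\dot y_k\ge1/(M_0\cdot\mathrm{poly})$ as well. So every class has $y_k\le y_0$ by a time $t_0=M_0\cdot\mathrm{poly}$. At that time $L_p\le\log C$, and Lemma 1 gives $\omega_k\le m(1+2Ct_0)$. Lemma 5 completes the proof. ∎

### A.5 Soft Attention and the Hybrid

Fix an admissible task and a horizon $T$ with $1\le T\le\exp(C^{1/4})$. Put
$$\Lambda=2\log(CT)\le3C^{1/4},\qquad V=C\Lambda.$$
Under (3), let $\mu_k=w^k_k$ and $d_k=\pi_kr^k_k$. Then $\dot\mu_k=\alpha_kd_k>0$. The other coordinates of $w^k$ are nonpositive and sum to $-\mu_k$. Therefore, for every $\xi\in\mathbb R^C$,
$$\mu_k\le w^k_k-w^k_j\le2\mu_k\quad(j\ne k),\qquad\langle r^k,\xi\rangle=\sum_{j\ne k}\sigma_j(z^k)(\xi_k-\xi_j).\tag{12}$$

The next proof bounds all subset sums at once, in the spirit of the invariants used for cup games [13].

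**Lemma 6.** *On $[0,T]$ we have $\|v\|_\infty\le V/2$.*

*Proof:* Define
$$\Gamma=\max_{A\subseteq[C]}\Big(\sum_{j\in A}v_j-\frac\Lambda2|A|(C-|A|)\Big).$$
Then $\Gamma(0)=0$, and almost everywhere $\dot\Gamma=\sum_{j\in A}\dot v_j$ for a maximising set $A$. This sum vanishes if $A$ is empty or equals $[C]$.

Otherwise take $k\in A$ and $j\notin A$. Comparing $A$ with $A\setminus\{k\}$ and with $A\cup\{j\}$ gives
$$v_k\ge\tfrac\Lambda2(C-2|A|+1),\qquad v_j\le\tfrac\Lambda2(C-2|A|-1).$$
Thus $z^k_k-z^k_j\ge\alpha_k\mu_k+(1-\alpha_k)\Lambda$. Classes outside $A$ contribute nonpositively to $\sum_{j\in A}\dot v_j$, so
$$\dot\Gamma\le\eta^2\sum_{k\in A}\pi_k\sum_{j\notin A}\sigma_j(z^k).$$
If $\alpha_k\le1/2$ or $\mu_k\ge\Lambda$, the inner sum is at most $Ce^{-\Lambda/2}=1/T$. In the remaining case, the term for $k$ is at most $d_k\le2\dot\mu_k$. Hence
$$\dot\Gamma\le\eta^2\Big(\frac1T+2\sum_k\dot\mu_k\mathbf 1[\mu_k<\Lambda]\Big).$$
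Integrating gives $\Gamma\le\eta^2(1+2C\Lambda)\le\Lambda/2$. Taking $A=\{k\}$ and $A=[C]\setminus\{k\}$ gives $|v_k|\le C\Lambda/2$. ∎

**Lemma 7.** *On $[0,T]$ we have $\mu_k\le6V$ and $1-\alpha_k\ge1/(255V^2)$. Moreover $\int_0^T|\dot u_k|\,dt\le42V^2$ and $\int_0^T|\dot u_0|\,dt\le1/2$.*

*Proof:* Work on the largest initial subinterval of $[0,T]$ on which $\int|\dot u_0|\le1/2$. Parametrise it by $\mu_k$. By (3), (12) and Lemma 6,
$$(1-\alpha_k)(\mu_k-V)\le\frac{du_k}{d\mu_k}\le(1-\alpha_k)(2\mu_k+V).\tag{13}$$
Let $\Phi=u_k+1/\omega_k$, so that $0<\Phi(0)\le1$. We have
$$(1-\alpha_k)\frac{d\Phi}{du_k}=\frac{1+1/\omega_k}{1+1/o_k}\in[\tfrac12,2].$$
Integrating (13) therefore gives
$$-V^2+\tfrac14(\mu_k-V)_+^2\le\Phi\le1+2(\mu_k^2+V\mu_k).\tag{14}$$

Suppose $\mu_k\ge5V$. Then $\Phi\ge3V^2>\log(2m)+2$, which forces $\omega_k<1/2$ and hence $\alpha_k\ge1/2$. It follows that $z^k_k-z^k_j\ge2V$ for all $j\ne k$, so $\dot\mu_k\le Ce^{-2V}\le1/T$. Therefore $\mu_k\le5V+1\le6V$ throughout.

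Now (13) gives $\int|\dot u_k|\le42V^2$. By (1), $\int|\dot u_0|\le42\Lambda^2/C<1/2$, so the subinterval is all of $[0,T]$. Finally, (14) gives $1/\omega_k=\Phi-u_k\le127V^2$. Thus $1-\alpha_k=(1+1/o_k)^{-1}\ge1/(255V^2)$. ∎

The next lemma is the balance law. Relations between attention logits and squared norms also appear in [11].

**Lemma 8.** *On $[0,T]$ we have $Q:=\sum_ko_k\le\mathrm{poly}$.*

*Proof:* By (12), $\langle r^k,w^k\rangle\ge0$. Summing (3) over the classes gives
$$\sum_k\frac{\dot u_k}{\alpha_k}=\sum_k\pi_k(1-\alpha_k)\langle r^k,w^k\rangle-\frac{\langle\dot v,v\rangle}{\eta^2}\ge-\frac1{2\eta^2}\frac d{dt}\|v\|^2.$$
Since $\dot o_k=o_k\dot u_0+\dot u_k-\dot u_k/\alpha_k$, we obtain
$$\dot Q\le|\dot u_0|\,Q+\sum_k\dot u_k+\frac1{2\eta^2}\frac d{dt}\|v\|^2.$$
Integrating and using Lemmas 6 and 7 gives
$$\max_{[0,T]}Q\le Cm+\tfrac12\max_{[0,T]}Q+42CV^2+\frac{CV^2}{8\eta^2}.$$
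The claim follows because $V\le C^2$. ∎

**Proof of Theorem 4.** By Lemma 8, $\alpha_k\ge1/\mathrm{poly}$ on $[0,T]$. Since $\dot\mu_k=\pi_k\alpha_kr^k_k$ and $\mu_k\le6V$, there is a bound $P=\mathrm{poly}$, independent of $T$, with
$$\int_0^T\sum_kr^k_k\,dt\le P.$$
If $T\ge2P$, then $\sum_kr^k_k\le P/T\le1/2$ at some time in $[0,T]$. At that time $L^{\rm SA}\le2P/T$. The loss is nonincreasing and is at least $\pi_kr^k_k$, so
$$r^k_k(T)\le\frac{2P}{\pi_0T}\qquad\text{for all }k.\tag{15}$$
The score of class $k$ is $1-r^k_k$, so a polynomial $T$ makes every class accurate.

For the second claim, take $T=\exp(C^{1/4})$. Lemma 7 gives $1-\alpha_k\ge1/(2295\,C^{5/2})>C^{-3}$ for all $k$ on $[0,T]$. ∎

**Proof of Theorem 5.** By (15), we can choose $K_1$ so that at time $T=C^{K_1}$ every class has $r^k_k\le y_0^2/(2C^2)$. Let $k^*$ maximise $v_k(T)$. For $k\ne k^*$, (12) gives $z^k_k-z^k_{k^*}\le2\mu_k$. Hence
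$$e^{-2\mu_k}\le\frac{\sigma_{k^*}(z^k)}{\sigma_k(z^k)}\le2r^k_k\le\frac{y_0^2}{C^2},\qquad\text{so}\qquad y_k\le Ce^{-\mu_k}\le y_0.$$

At this time $V=O(C\log C)$. Lemmas 6–8 give
$$\|v\|_\infty\le C^2,\qquad|u_k|\le C^{5/2},\qquad\omega_k\le\mathrm{poly},\qquad L_0\le\log C+V.$$
Lemma 1 therefore applies to the hard phase. Lemma 5, with $p=0$ and $M=\mathrm{poly}$, shows that this phase focuses all classes but at most one in polynomial time. ∎
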